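# Bounding the Error of the Naive Test After Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A $z$-test for a change in mean loses its validity when it is applied at a changepoint estimated from the same data. We ask how large the loss can be. Suppose that the fixed-window hypothesis of Jewell, Fearnhead and Witten is tested at nominal level $\alpha$, with no correction, after $k$-step binary segmentation. We show that the worst-case family-wise error rate has exact order $\min\{1,k\alpha\log^2(1/\alpha)\}$, where the worst case is over all series lengths, window sizes and mean vectors. Hence one critical value is valid for series of every length, whereas existing simultaneous thresholds diverge with the length. The upper bound also holds for the fused lasso, and it extends to data-dependent windows at an iterated-logarithm cost. It fails for $\ell_0$ segmentation. The proofs rest on a finite-sample bound on the set of locations that an algorithm nearly selects.

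## 1 Introduction

An analyst who has segmented a time series usually wants to know which of the estimated changes are real, and how large they are. The simplest approach is to compare the sample means on the two sides of each estimated changepoint, as though its location had been fixed in advance. This uses the data twice, and it is known to produce too many rejections.

In this paper, we study this approach in the model

$$Y_t=\mu_t+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}N(0,\sigma^2),\qquad t=1,\dots,T. \tag{1}$$

We rescale so that $\sigma=1$, and we make no assumption about $\mu\in\mathbb R^T$.

Corrections that use all of the data fall into two main classes. Conditional methods derive the distribution of the test statistic given the output of the algorithm (Hyun et al., 2021; Jewell et al., 2022; Carrington and Fearnhead, 2023). Simultaneous methods adjust for every location that could have been selected (Frick et al., 2014; Jang and Walther, 2024; Jia et al., 2024). Neither class tells us how large the selection effect is:

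1. A conditional correction is computed afresh on each dataset, and does not come with a bound on its size.
2. A simultaneous correction for windows of size $h$ uses a critical value of about $\sqrt{2\log(T/h)}$. This is needed only if the algorithm can find the windows in which the noise is most extreme.
3. The classical theory of maximally selected statistics (Miller and Siegmund, 1982; Yao and Davis, 1986) quantifies the effect for a single split of a series with constant mean.

We show that binary segmentation and the fused lasso cannot find the extreme windows, whatever the mean vector. For a fixed window size, $k$ changepoints estimated by binary segmentation behave almost like $k$ pre-specified locations. The smallest critical value $z^*$ that controls the family-wise error rate at level $\alpha$ for all $T$, $h$ and $\mu$ satisfies

$$(z^*)^2=2\log(k/\alpha)+3\log\log(k/\alpha)+O(1). \tag{2}$$

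The Bonferroni critical value for $k$ pre-specified locations satisfies the same formula, with $-1$ in place of $3$. To our knowledge, no bound that is free of $T$ was previously available for these algorithms.

Section 2 reviews the algorithms and earlier work. Section 3 states the error bounds, and Section 4 develops the tool behind them. Section 5 shows that $\ell_0$ segmentation behaves differently. Limitations and extensions are in Section 6, and most proofs are in the Appendix.

## 2 Background

We write $(a,b]=\{a+1,\dots,b\}$, and $\bar Y_I$ for the sample mean over $I$. The partial sums are $X_t=Y_1+\dots+Y_t$, with $X_0=0$. The estimated changepoints are $\mathcal M=\{\hat\tau_1,\dots,\hat\tau_{\hat K}\}\subset\{1,\dots,T-1\}$, and

$$\kappa=E\hat K.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes an absolute constant that may change between displays.

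### 2.1 Three detection algorithms

For $a<t<b$, the CUSUM statistic is

$$g_{(a,t,b)}^\top Y=\sqrt{\frac{(t-a)(b-t)}{b-a}}\left(\bar Y_{(t,b]}-\bar Y_{(a,t]}\right)=\sqrt{\frac{b-a}{(t-a)(b-t)}}\left\{\frac{(b-t)X_a+(t-a)X_b}{b-a}-X_t\right\}. \tag{3}$$

At each stage, *binary segmentation* (Vostrikova, 1981) maximizes the absolute value of (3) over all current segments $(a,b]$ and all $a<t<b$. It splits at the maximizer if the maximum exceeds a fixed threshold $\zeta\ge0$, and stops otherwise. It also stops after $k$ splits. The case $\zeta=0$ is *$k$-step binary segmentation*.

For fixed $\lambda>0$, the *fused lasso* (Tibshirani et al., 2005) reports the jumps of the solution to

$$\underset{u\in\mathbb R^T}{\text{minimize}}\ \left\{\frac12\|Y-u\|^2+\lambda\sum_{t=1}^{T-1}|u_{t+1}-u_t|\right\}. \tag{4}$$

In *$\ell_0$ segmentation*, each term $|u_{t+1}-u_t|$ is replaced by $1_{(u_{t+1}\ne u_t)}$.

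### 2.2 Existing corrections for selection

Fix a window size $h$. For $h\le t\le T-h$, let the contrast $\nu(t)$ equal $1/h$ on $(t-h,t]$, $-1/h$ on $(t,t+h]$, and $0$ elsewhere. We call $(t-h,t+h]$ the window of $t$. Jewell et al. (2022) proposed testing $H_0:\nu(\hat\tau_j)^\top\mu=0$. They move the data along the direction $\nu(\hat\tau_j)$, find the set $\mathcal S$ of values of the statistic at which $\hat\tau_j$ is still selected, and use a normal distribution truncated to $\mathcal S$.

The *naive test* rejects when $\sqrt{h/2}\,|\nu(\hat\tau_j)^\top Y|$ exceeds a fixed number $z$. Its errors are governed by

$$Z_t=\sqrt{h/2}\;\nu(t)^\top(Y-\mu), \tag{5}$$

which is standard normal for each fixed $t$. A false rejection requires $|Z_{\hat\tau_j}|>z$. This is also the event that the interval $\nu(\hat\tau_j)^\top Y\pm z\sqrt{2/h}$ misses $\nu(\hat\tau_j)^\top\mu$. All statements about $Z_{\hat\tau_j}$ refer to the changepoints with $h\le\hat\tau_j\le T-h$.

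The closest earlier result is that of Jia et al. (2024). They control the family-wise error rate after any algorithm by calibrating $z$ against $\max_t|Z_t|$, so their threshold diverges with $T/h$. Related multiscale procedures control the false discovery rate instead (Davis and Walther, 2026).

Two general methods take the selection rule into account. Russo and Zou (2020) bound selection bias through mutual information. For a deterministic algorithm this is the entropy of the selected location, which can have order $\log T$. Zrnic and Fithian (2024) correct only for the targets that could plausibly have been selected. We share their view that the number of plausible targets is what matters, and our main task is to bound that number.

### 2.3 Toy example illustrating a bounded selection effect

Suppose that the mean is $0$ on a long plateau, $\delta$ on a much shorter landing, and $2\delta$ on a second plateau as long as the first. When $\delta$ is large, 1-step binary segmentation typically selects the point of the landing at which the partial sum of the noise is smallest. If the landing is much longer than $h$, the null hypothesis at that point is true with high probability.

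Seen from its minimum, a Brownian path looks locally like two independent three-dimensional Bessel processes. For large $h$, the naive statistic is therefore approximately $(R_1+R_2)/\sqrt2$, where $R_1$ and $R_2$ are independent $\chi_3$ variables. Its tail probability is

$$\Gamma(z)=(z^3+z)\varphi(z)\{2\Phi(z)-1\}+2z^2\varphi(z)^2+4\Phi(z)\{1-\Phi(z)\}. \tag{6}$$

Appendix C makes these statements precise.

Since $\Gamma(1.96)\approx0.65$, the nominal 5% test is badly invalid. However, $\Gamma(3.43)\approx0.05$, and *this critical value does not grow with the number of windows that fit in the landing*. We next show that the example is extremal up to a constant factor.

## 3 Two bounds on the error of the naive test

### 3.1 A bound for a fixed window size

Let $V(z)$ be the largest number of estimated changepoints that have pairwise disjoint windows and satisfy $|Z_{\hat\tau_j}|>z$.

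**Theorem 1.** *Suppose that the changepoints are estimated by binary segmentation or the fused lasso. For all $T$, $h$, $\mu$ and $z\ge1$,*

$$\Pr\Big(\max_j|Z_{\hat\tau_j}|>z\Big)\le EV(z)\le C(\kappa+2)\,z^3e^{-z^2/2}. \tag{7}$$

Neither the factor $z^3$ nor the linear dependence on $\kappa$ can be improved, even if we count only windows that contain no true change.

**Theorem 2.** *For $k$-step binary segmentation and every $z>0$,*

$$\sup_{T,h,\mu}\Pr\Big(\text{for some }j,\ \mu\text{ is constant on the window of }\hat\tau_j\text{ and }|Z_{\hat\tau_j}|>z\Big)\ge1-\{1-\Gamma(z)\}^{\lceil k/2\rceil}.$$

By (6), $\Gamma(z)\ge\frac14z^3e^{-z^2/2}$ for $z\ge1$. Thus the worst-case family-wise error rate after $k$ steps lies between two absolute constant multiples of $\min\{1,kz^3e^{-z^2/2}\}$. If each test has nominal level $\alpha=2\{1-\Phi(z)\}\le1/4$, this is the order $\min\{1,k\alpha\log^2(1/\alpha)\}$. Solving for $z$ instead gives (2), uniformly over $k\ge1$ and $\alpha\le1/2$.

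Theorem 1 also controls the winner's curse in the estimated shifts. Integrating (7) gives

$$E\max_j\big|\nu(\hat\tau_j)^\top(Y-\mu)\big|\le\sqrt{2/h}\,\Big\{\sqrt{2\log(\kappa+2)}+C\Big\}.$$

The leading term is the usual one for $\kappa+2$ pre-specified contrasts.

There is a consequence for power as well. Fix $k$ and $\alpha$. Suppose that the window of $\hat\tau_j$ contains exactly one true change, of size $\delta$, and that it lies within $h/2$ of $\hat\tau_j$. The naive statistic is then at least $\sqrt{h/8}\,|\delta|-O_P(1)$. The test with critical value $z^*$ therefore rejects with probability tending to one whenever $h\delta^2\to\infty$. A simultaneous threshold needs $h\delta^2$ to be at least of order $\log(T/h)$.

### 3.2 A bound for windows chosen from the data

Jewell et al. (2022) also test for a change in mean between neighboring estimated changepoints. Up to scaling, that contrast is $g_{(\hat\tau_{j-1},\hat\tau_j,\hat\tau_{j+1})}$. The next result covers it, along with any other data-dependent choice of window.

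**Theorem 3.** *Suppose that the changepoints are estimated by binary segmentation or the fused lasso. For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $T\ge2$, $\mu$ and $z>0$,*

$$\Pr\Big(\max_j\ \max_{0\le a<\hat\tau_j<b\le T}\big|g_{(a,\hat\tau_j,b)}^\top\epsilon\big|>z\Big)\le C_\eta(\kappa+2)(\log T)\,e^{-(1-\eta)z^2/2}.$$

For fixed $k$ and $\alpha$, a critical value of $\{1+o(1)\}\sqrt{2\log\log T}$ is therefore valid for every $\mu$. The leading constant is sharp. When $k=1$ and $\mu=0$, the selected absolute CUSUM statistic divided by $\sqrt{2\log\log T}$ converges in probability to one (Yao and Davis, 1986).

Similar reasoning bounds the total amount of noise that is fitted. Let $\Pi$ be the orthogonal projection onto vectors that are constant between estimated changepoints.

**Proposition 1.** *For binary segmentation or the fused lasso, and for all $\mu$ and $T\ge16$,*

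$$E\|\Pi\epsilon\|^2\le C(\kappa+2)\log\log T.$$

By comparison, when $\mu=0$ the best least squares fit with just two changepoints has $\|\Pi\epsilon\|^2\ge\max_{1<t<T}\epsilon_t^2$, which is about $2\log T$.

### 3.3 Intuition for the factor $z^3$

The perturbation of Jewell et al. (2022) sums to zero, so it leaves every partial sum outside the window unchanged. Binary segmentation therefore cannot see the centered noise in a window unless it splits there.

Noise of $z$ standard errors moves the partial sums by about $z\sqrt h$. It can attract a changepoint only if the window was already that close to being selected. We will show that, on average, only $O\{(\kappa+2)z^2\}$ stretches of length $h$ are this close. In each stretch, $|Z_t|$ exceeds $z$ somewhere with probability of order $ze^{-z^2/2}$. The product of these two quantities is (7).

## 4 Near misses of binary segmentation and the fused lasso

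### 4.1 Corridor rules

We use only one property of the two algorithms: a stretch of locations is passed over exactly when its partial sums stay in a corridor determined by the other partial sums.

**Definition.** An algorithm is a *corridor rule* if the following holds. For each set $A\subset\{1,\dots,T-1\}$ of consecutive locations, including $A=\emptyset$, there are closed intervals $\mathcal C_0^A,\dots,\mathcal C_T^A$, possibly empty or unbounded, that are measurable functions of $(X_s)_{s\notin A}$. Writing $\mathcal C_t=\mathcal C_t^\emptyset$ and $\bar{\mathcal M}=\mathcal M\cup\{0,T\}$, they satisfy almost surely:

- (a) $\mathcal C_t=\emptyset$ for $t\in\bar{\mathcal M}$;
- (b) $\mathcal M\cap A=\emptyset$ if and only if $X_t\in\mathcal C_t^A$ for all $t\in A$;
- (c) if $\mathcal M\cap A=\emptyset$, then $\mathcal C_t^A=\mathcal C_t$ for all $t$.

Condition (c) says that withholding unselected locations changes nothing. It is modeled on stable sample compression (Bousquet et al., 2020).

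**Proposition 2.** *Binary segmentation and the fused lasso are corridor rules.*

*Proof.* Run binary segmentation with the locations in $A$ excluded from every maximization. At stage $i$, let $v_i$ be the maximum of $\zeta$ and the absolute CUSUM statistics at the permitted locations. By (3), this restricted run depends only on $(X_s)_{s\notin A}$.

Set $\mathcal C_t^A=\emptyset$ if $t\in\{0,T\}$ or if the restricted run selects $t$. Otherwise, let $\mathcal C_t^A$ be the set of values of $X_t$ for which the absolute CUSUM statistic at $t$ is at most $v_i$ at every stage $i$, including a final stage without a split. Here the segments and the $v_i$ are held fixed, so by (3) this set is a closed interval.

Distinct CUSUM contrasts are not proportional, so ties have probability zero. By induction, the unrestricted and restricted runs agree until the first stage $i$ at which an absolute statistic in $A$ exceeds $v_i$. If there is such a stage, the unrestricted run splits in $A$. If there is none, the two runs have the same splits and the same $v_i$. This proves (a)–(c).

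For the fused lasso, solve (4) subject to $u_t=u_{t+1}$ for all $t\in A$. The solution $u^A$ is unique and depends only on $(X_s)_{s\notin A}$. Let $F_t$ be its partial sums. Set $\mathcal C_t^A=\emptyset$ at $0$, at $T$ and at the jumps of $u^A$, and set $\mathcal C_t^A=[F_t-\lambda,F_t+\lambda]$ elsewhere.

The optimality conditions for (4) say that $F_T=X_T$, and that $(F_t-X_t)/\lambda$ is a subgradient of $|\cdot|$ at $u_{t+1}-u_t$ for each $1\le t<T$. The vector $u^A$ satisfies all of these except possibly those with $t\in A$. Hence it solves (4) if and only if $|F_t-X_t|\le\lambda$ for all $t\in A$. It also solves (4) if and only if $\mathcal M\cap A=\emptyset$. This proves (a)–(c). $\square$

We prove Theorems 1 and 3 and Proposition 1 for every corridor rule.

### 4.2 Counting near misses

Let $D_t^A$ be the distance from $X_t$ to $\mathbb R\setminus\mathcal C_t^A$, and let $D_t=D_t^\emptyset$. For an unselected location $t$, this is how far $X_t$ alone must move for $t$ to be selected. Equivalently, $2D_t$ is the distance from the observed statistic to the set $\mathcal S$ of Jewell et al. (2022) for location $t$ and $h=1$. The set of *$r$-near misses* is

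$$\mathcal N_r=\{t\in\{0,\dots,T\}:D_t\le r\}.$$

By (a), it contains $\bar{\mathcal M}$.

**Theorem 4.** *Consider any corridor rule, any $T$ and $\mu$, and any $r>0$. The smallest number of intervals of $4\lceil(102r)^2\rceil$ consecutive integers needed to cover $\mathcal N_r$ has expectation at most $2(\kappa+2)$.*

The proof compares the numbers of near misses that can be resolved at scales $\ell$ and $2\ell$. An anti-concentration argument shows that their expectations differ by a fraction $O(r/\sqrt\ell)$. These fractions are summable over dyadic scales, and so the number of scales drops out.

The anti-concentration step is related to the winner and loser gaps of Beier and Vöcking (2006). For a single maximization of a Gaussian process with drift, Ota (2026) bounds the diameter of the set of near-maximizers. Theorem 4 instead bounds a covering number, and it allows any number of maximizations over data-dependent segments.

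### 4.3 From near misses to error rates

We say that a block $B=(a,b]$ is *hit* if $B^\circ=\{a+1,\dots,b-1\}$ contains an estimated changepoint. Its *centered noise* is $(\epsilon_t-\bar\epsilon_B)_{t\in B}$.

**Proposition 3.** *Consider a corridor rule and a family of disjoint blocks of a common length $n\ge2$. Let $u\in(0,1]$. For each block $B$, let $\mathcal E_B$ be an event that is determined by its centered noise and has probability at most $u$. Then, with $C_1=1.2\times10^5$,*

$$E\,\#\{B:\ B\text{ is hit and }\mathcal E_B\text{ occurs}\}\le C_1(\kappa+2)\,u\,\{4+\log(1/u)\}.$$

For $\kappa$ pre-specified blocks the bound would be $\kappa u$. Selection by a corridor rule thus costs a factor logarithmic in $1/u$, for any local test.

## 5 Failure of the bounds for $\ell_0$ segmentation

Because $\ell_0$ segmentation can insert two nearby changepoints at once, it can select a short burst of noise anywhere in the series.

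**Proposition 4.** *Fix $h\ge1$ and $\gamma\in(0,1)$. Let $\mu=0$, and apply $\ell_0$ segmentation with $\lambda=\frac{1-\gamma}2\log T$. As $T\to\infty$,*

$$\kappa\le T^{\gamma+o(1)}\qquad\text{and}\qquad\max_j|Z_{\hat\tau_j}|\ge\{1-o_P(1)\}\sqrt{(\log T)/h}.$$

If the conclusion of Theorem 1 or 3 held here, the maximum would be at most $\{1+o_P(1)\}\sqrt{2\gamma\log T}$. Taking $\gamma<1/(2h)$ shows that both fail. Since $\gamma$ can be arbitrarily small, no bound of the form $C\sqrt{\log(\kappa+2)}$ holds either.

## 6 Discussion

### 6.1 What the bounds do not provide

Our proof gives (7) with $C=3\times10^6$. For instance, $z=7.5$ controls the family-wise error rate at 5% after 50 steps, for every $T$, $h$ and $\mu$. With this constant, Theorem 1 improves numerically on simultaneous thresholds only for unrealistically long series. We have determined the order of the worst-case error, but not its best constant.

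Our guarantees also average over the output of the algorithm. The tests of Jewell et al. (2022) remain appropriate when validity is required conditional on a particular estimated changepoint.

### 6.2 Extensions

**Choosing the number of steps from the data.** Suppose that the reported changepoints are any data-dependent subset of the first $k$ splits, chosen for example by an information criterion. Then Theorems 1 and 3 and Proposition 1 hold with $\kappa=k$, because discarding changepoints cannot increase their left-hand sides.

**Wild binary segmentation.** Condition on the $m$ random intervals of Fryzlewicz (2014), and add their endpoints to $\mathcal M$. The proof of Proposition 2 applies, with empty corridors at the endpoints and whenever $A$ contains an endpoint. After $k$ steps, our upper bounds therefore hold with $\kappa\le k+2m$.

**Non-Gaussian noise.** We use the independence of the centered noise in a block from the block sum. This is specific to (1), and we do not know the right analogue of Theorem 1 for other error distributions.

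## Appendix A Details related to Section 4

### A.1 Proof of Theorem 4

Call $P\subset\mathcal N_r$ an *$\ell$-packing* if its points are at distance at least $\ell$ from each other and from $\bar{\mathcal M}$. Let $Q_\ell$ be the largest size of an $\ell$-packing, and put $q_\ell=EQ_\ell+\kappa+2$. Then $q_\ell$ is nonincreasing in $\ell$, and equals $\kappa+2$ for $\ell>T$. We will show that for every integer $m\ge1$ and $\ell=2m$,

$$q_\ell-q_{2\ell}\le\frac{26r}{\sqrt{\pi m}}\,q_\ell. \tag{8}$$

Let $P$ be a largest $\ell$-packing. By maximality,

$$\text{every point of }\mathcal N_r\text{ is at distance less than }\ell\text{ from }P\cup\bar{\mathcal M}. \tag{9}$$

Call $t\in P$ *crowded* if another point of $P\cup\bar{\mathcal M}$ is at distance less than $2\ell$ from it. Deleting the crowded points leaves a $2\ell$-packing. Hence $Q_\ell-Q_{2\ell}$ is at most the number of crowded points.

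Define

$$J_i=\{im,\dots,(i+1)m-1\},\qquad A_i=\{(i-1)m+1,\dots,(i+2)m-1\}.$$

Then $J_i\subset A_i$, and every point of $A_i$ is at distance less than $\ell$ from every point of $J_i$. For each $i$ with $A_i\subset\{1,\dots,T-1\}$, define two events:

- $G_i$: $X_t\in\mathcal C_t^{A_i}$ for all $t\in J_i$, and $D_t^{A_i}\le r$ for some $t\in J_i$.
- $H_i$: some $s\notin A_i$ at distance less than $2\ell$ from $J_i$ has $D_s^{A_i}\le r$.

*Step 1: each crowded point produces both events.* Let $t\in J_i$ be crowded. Since $t\in P$, the set $A_i$ does not meet $\bar{\mathcal M}$. In particular, $A_i\subset\{1,\dots,T-1\}$. By (b) and (c), $G_i$ occurs and $D_s^{A_i}=D_s$ for all $s$. The point that crowds $t$ belongs to $\mathcal N_r$, and its distance from $t$ is in $[\ell,2\ell)$. It lies outside $A_i$, so $H_i$ occurs. Each $J_i$ contains at most one point of $P$. Therefore

$$Q_\ell-Q_{2\ell}\le\sum_i1_{G_i}1_{H_i}. \tag{10}$$

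*Step 2: anti-concentration.* Let $d\in\mathbb R^T$ equal $1/m$ on $((i-1)m,im]$, $-1/m$ on $((i+1)m,(i+2)m]$, and $0$ elsewhere. Write $Y=Y^\perp+\xi d$, where $\xi=d^\top Y/\|d\|^2$. Then $\xi$ is normal with variance $m/2$, and is independent of $Y^\perp$.

The partial sums of $d$ vanish outside $A_i$ and equal one on $J_i$. Given $Y^\perp$, the corridors $\mathcal C^{A_i}_t$ and the event $H_i$ are therefore fixed, while the $X_t$ with $t\in J_i$ are all translated by $\xi$. The values of $\xi$ that keep all of these $X_t$ in their corridors form an interval. The event $G_i$ requires $\xi$ to lie in this interval and within $r$ of one of its ends, which is a set of length at most $2r$. Since the density of $\xi$ is at most $(\pi m)^{-1/2}$,

$$\Pr(G_i\cap H_i)\le\frac{2r}{\sqrt{\pi m}}\Pr(H_i). \tag{11}$$

*Step 3: counting the events $H_i$.* If $H_i$ occurs, then $J_i$ is at distance less than $2\ell$ from $\mathcal N_r$. When $\mathcal M\cap A_i=\emptyset$, this follows from (c). Otherwise, it holds because $A_i$ contains a point of $\mathcal M\subset\mathcal N_r$.

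By (9), $J_i$ is then at distance less than $3\ell=6m$ from $P\cup\bar{\mathcal M}$. At most 13 of the sets $J_i$ are this close to any given point. Hence

$$\sum_i1_{H_i}\le13(Q_\ell+\hat K+2). \tag{12}$$

Combining (10)–(12) proves (8). Now apply (8) with $m,2m,4m,\dots$, add the inequalities, and use monotonicity:

$$q_\ell-(\kappa+2)\le\frac{26r}{\sqrt{\pi m}}\cdot\frac{q_\ell}{1-2^{-1/2}}\le\frac{51r}{\sqrt m}\,q_\ell.$$

For $m=\lceil(102r)^2\rceil$, this gives $q_\ell\le2(\kappa+2)$. By (9), $\mathcal N_r$ is covered by $Q_\ell+\hat K+2$ intervals of $4m$ consecutive integers. $\square$

### A.2 Proof of Proposition 3

For $B=(a,a+n]$, let $\mathcal F_B$ be the $\sigma$-field generated by $(X_t)_{t\notin B^\circ}$. It records the data outside $B$ and the mean inside $B$, as in Carrington and Fearnhead (2023). It is independent of the centered noise in $B$. Put

$$W_t^B=\sum_{a<s\le t}(\epsilon_s-\bar\epsilon_B),\qquad\beta_B=\max_{t\in B^\circ}|W_t^B|.$$

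Since $W^B$ is a sampled Brownian bridge, the reflection principle gives

$$\Pr(\beta_B\ge x\sqrt n)\le2e^{-2x^2},\qquad x\ge0. \tag{13}$$

For $t\in B^\circ$, the variable $X_t-W_t^B$ is $\mathcal F_B$-measurable. So are

$$\rho_B=\Pr(B\text{ is hit}\mid\mathcal F_B)\qquad\text{and}\qquad\Delta_B=\min_{t\in B^\circ}\operatorname{dist}\big(X_t-W_t^B,\ \mathbb R\setminus\mathcal C_t^{B^\circ}\big).$$

By (b), a hit requires $\beta_B\ge\Delta_B$. Thus $\rho_B\le2\exp(-2\Delta_B^2/n)$.

Fix $v\in(0,1]$, and set $x=\{\frac12\log(2/v)\}^{1/2}$ and $r=(x+1)\sqrt n$. If $\rho_B>v$, then $\Delta_B\le x\sqrt n$. If also $\beta_B\le\sqrt n$, then $D_t^{B^\circ}\le r$ for some $t\in B^\circ$. In that case $B^\circ$ meets $\mathcal N_r$, either because $B$ is hit or by (c).

The event $\{\beta_B\le\sqrt n\}$ is independent of $\rho_B$, and has probability at least $0.72$ by (13). Each interval in Theorem 4 meets at most $4\lceil(102r)^2\rceil/n+2\le41620(x+1)^2$ blocks. Also, $(x+1)^2\le2x^2+2\le3+\log(1/v)$. It follows that

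$$\sum_B\Pr(\rho_B>v)\le\frac{2\times41620}{0.72}(\kappa+2)(x+1)^2\le C_1(\kappa+2)\{3+\log(1/v)\}. \tag{14}$$

Finally, $\mathcal E_B$ is independent of $\mathcal F_B$, so

$$\sum_B\Pr(B\text{ is hit},\ \mathcal E_B)\le\sum_BE\min(u,\rho_B)=\int_0^u\sum_B\Pr(\rho_B>v)\,dv.$$

Substituting (14) completes the proof. $\square$

## Appendix B Proof of Theorem 1

Let $W$ be a standard Brownian motion. The sequence $Z_t$ has the distribution of $S(t/h)$, where $S(s)=\{2W(s)-W(s-1)-W(s+1)\}/\sqrt2$. This process is stationary, with covariance $1-3|s|/2$ at lags $|s|\le1$.

A centered Gaussian process on $[0,1]$ with covariance $1-|s-s'|$ stays below $z$ with probability $\Phi(z)^2-\varphi(z)\{z\Phi(z)+\varphi(z)\}$ (Slepian, 1961; Shepp, 1971). We apply this to $S$ and $-S$ on two intervals of length $2/3$. For any set $J$ of at most $h+1$ consecutive locations and any $z\ge1$, we obtain

$$\Pr\Big(\max_{t\in J}|Z_t|>z\Big)\le4\big[1-\Phi(z)^2+\varphi(z)\{z\Phi(z)+\varphi(z)\}\big]\le u:=6ze^{-z^2/2}. \tag{15}$$

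If $T<3h$, then $V(z)\le1$ and (15) proves (7). If $u>1$, then $EV(z)\le\kappa\le\kappa u$, which also proves (7). We may therefore assume that $T\ge3h$ and $u\le1$. Then $z>2.2$, and hence $4+\log(1/u)\le z^2$.

Consider the blocks $B=(a,a+3h]\subset(0,T]$ for which $a$ is a multiple of $h$ or $a=T-3h$. They can be divided into four families of disjoint blocks. The sets $J_B=\{a+h,\dots,a+2h\}\subset B^\circ$ cover $\{h,\dots,T-h\}$.

The event $\mathcal E_B=\{\max_{t\in J_B}|Z_t|>z\}$ is determined by the centered noise in $B$, and has probability at most $u$. Two locations with disjoint windows cannot lie in the same $J_B$. Thus $V(z)$ is at most the number of hit blocks for which $\mathcal E_B$ occurs. By Proposition 3,

$$EV(z)\le4C_1(\kappa+2)uz^2\le3\times10^6(\kappa+2)z^3e^{-z^2/2}.\qquad\square$$

## Appendix C Proof of Theorem 2

Let $k'=2^p-1$ be the largest integer of this form that is at most $k$. Then $k'\ge\lceil k/2\rceil$, and it suffices to study the first $k'$ steps.

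Let $\mu$ consist of $2^p$ plateaus of length $n$, at levels $0,2\delta,4\delta,\dots$. Between consecutive plateaus, insert a landing of length $L=\Lambda h$ at the level halfway between them. We let $n$, $\delta$, $h$ and the integer $\Lambda$ tend to infinity, in that order.

*Step 1: the first $k'$ splits bisect runs of plateaus.* All CUSUM statistics of the noise are $O_P(\sqrt{\log n})$, uniformly. Divide time by $n$ and the CUSUM statistic by $\sqrt n$. The statistic then converges uniformly in probability to a continuous function of its three arguments. On a run of $m$ plateaus, its value at position $x\in(0,m)$ is

$$2\delta\sqrt{\frac m{x(m-x)}}\left\{\frac{x(m-1)}2-\int_0^x\lfloor s\rfloor\,ds\right\}.$$

This is nonnegative, and vanishes if $m=1$. The integral is at least $x(x-1)/2$, with equality at the integers. The expression is therefore at most $\delta\sqrt{mx(m-x)}$, with equality at the integers. For even $m$, its unique maximizer is $m/2$.

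By induction, each of the first $k'$ splits bisects a dyadic run of at least two plateaus, up to errors $o_P(n)$. Every landing is the middle of exactly one of these runs.

*Step 2: each split minimizes the partial sums of the noise on its landing.* Consider a landing $(s,s+L]$ at level $c$, and the corresponding split $\hat\tau$ of a segment $(a,b]$. Let $u$ and $u'$ be the sample means to its left and right. By Step 1, $u<u'$ with probability tending to one, and $\hat c=(u+u')/2\to c$ in probability.

Maximizing the absolute CUSUM statistic is the same as minimizing the residual sum of squares. Hence $\hat\tau$ also minimizes

$$\sum_{a<i\le t}(Y_i-u)^2+\sum_{t<i\le b}(Y_i-u')^2$$

over $a<t<b$, with $u$ and $u'$ held fixed. Equivalently, it minimizes $X_t-t\hat c$.

Suppose that every average of the noise over an interval of the form $(t,s]$ or $(s+L,t]$ is less than $\delta/2$ in absolute value. By the strong law, this has probability tending to one as $\delta\to\infty$, uniformly in $n$. If also $|\hat c-c|<\delta/2$, the minimizer of $X_t-t\hat c$ lies in $\{s,\dots,s+L\}$.

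On this finite set, $\sum_{s<i\le t}\epsilon_i$ has an almost surely unique minimizer. With probability tending to one, the difference $\hat c-c$ does not change it. Thus, in the limit, the $k'$ changepoints are the minimizers of $k'$ independent Gaussian random walks of length $L$.

*Step 3: the Brownian limit.* As $h\to\infty$, Donsker's theorem replaces each rescaled walk by a Brownian motion $W$ on $[0,\Lambda]$, jointly with its almost surely unique minimizer $\theta$. As $\Lambda\to\infty$, $\Pr(1<\theta<\Lambda-1)\to1$, so the window lies within the landing. Moreover,

$$\big(W(\theta-1)-W(\theta),\ W(\theta+1)-W(\theta)\big)\ \to\ (R_1,R_2)$$

in distribution, with $R_1,R_2$ independent $\chi_3$ variables. This is the convergence of Brownian motion near its minimum to a two-sided three-dimensional Bessel process (Asmussen et al., 1995).

A rotation of coordinates shows that $(R_1+R_2)/\sqrt2$ has density $\varphi(z)\int_{-z}^z(z^2-w^2)^2\varphi(w)\,dw$. Differentiating (6) shows that this equals $-\Gamma'(z)$. The supremum in Theorem 2 is therefore at least $1-\{1-\Gamma(z)\}^{k'}$. $\square$

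## Appendix D Details related to Section 3.2

### D.1 Proof of Theorem 3

CUSUM contrasts sum to zero, so we may work with $e_t=\epsilon_t-\bar\epsilon_{(0,T]}$.

For each power of two $n$ with $2\le n\le T$, take the blocks $(a,a+n]\subset(0,T]$ for which $a$ is a multiple of $n/2$ or $a=T-n$. Include $(0,T]$ as well. These blocks form $O(\log T)$ families, each consisting of disjoint blocks of one length. Choosing a power of two in $[2x,4x)$ shows the following.

(∗) If $I\subset(0,T]$ is an interval and $x\ge|I|$, then some block $B\supset I$ has $|B|<4x$, and either $|B|\ge2x$ or $B=(0,T]$.

Fix $\theta\in(0,1/8]$. Let $U_B$ be the largest absolute value among the following variables:

- $|I|^{1/2}(\bar e_I-\bar e_B)$, for intervals $I\subset B$ with $|I|\ge\theta|B|$;
- $g_{(a,t,b)}^\top e$, for $(a,b]\subset B$ with $\min(t-a,b-t)\ge\theta|B|$.

Each is a linear function of the centered noise in $B$, has variance at most one, and is bounded in absolute value by $4\beta_B/\sqrt{\theta|B|}$. By (13), $EU_B\le c_\theta$ for a constant depending only on $\theta$. The Borell–TIS inequality (Adler and Taylor, 2007) gives $\Pr(U_B>c_\theta+y)\le\exp(-y^2/2)$ for $y>0$.

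Put $v=c_\theta+y$. By Proposition 3, every hit block has $U_B\le v$, except on an event of probability at most

$$C(\kappa+2)(\log T)(1+y^2)\exp(-y^2/2). \tag{16}$$

We work outside that event.

*Block means.* Let $B\ne(0,T]$ be hit. Applying (∗) with $x=|B|$ gives a larger hit block $B'$ with $|B|\ge\theta|B'|$. Hence $|\bar e_B-\bar e_{B'}|\le v|B|^{-1/2}$. When we iterate, the lengths at least double until we reach $(0,T]$, where the mean of $e$ is zero. Therefore $|\bar e_B|\le4v|B|^{-1/2}$.

*Intervals adjacent to a changepoint.* Let $I=(a,\hat\tau_j]$ or $I=(\hat\tau_j,b]$. Apply (∗) to $I\cup\{\hat\tau_j,\hat\tau_j+1\}$ with $x=|I|/(4\theta)\ge|I|+1$. The resulting block $B$ is hit and has $|I|\ge\theta|B|$. Either $|I|\le2\theta|B|$ or $\bar e_B=0$. In both cases,

$$|I|^{1/2}|\bar e_I|\le(1+6\sqrt\theta)v. \tag{17}$$

*Contrasts.* Let $a<\hat\tau_j<b$, and put $n=b-a$. Suppose first that both sides of $\hat\tau_j$ have length at least $4\theta n$. Applying (∗) to $(a,b]$ with $x=n$ then gives $|g_{(a,\hat\tau_j,b)}^\top e|\le v$.

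Otherwise, let $I_1$ be a side of length less than $4\theta n$, and let $I_2$ be the other side. By (3) and (17),

$$|g_{(a,\hat\tau_j,b)}^\top e|\le|I_1|^{1/2}|\bar e_{I_1}|+(|I_1|/n)^{1/2}|I_2|^{1/2}|\bar e_{I_2}|\le(1+2\sqrt\theta)(1+6\sqrt\theta)v.$$

Choose $\theta$ so that $(1+2\sqrt\theta)^{-2}(1+6\sqrt\theta)^{-2}>1-\eta$. Then choose $y$ so that the last bound equals $z$. When $z$ exceeds a constant depending only on $\eta$, (16) gives the theorem. Increasing $C_\eta$ covers the remaining $z$. $\square$

### D.2 Proof of Proposition 1

Split $(0,T]$ recursively into two parts whose lengths differ by at most one, until only singletons remain. For each block $B$ that is split, let $\psi_B$ be the CUSUM contrast of that split. Together with the normalized constant vector, these form an orthonormal Haar basis. There are $O(\log T)$ levels. The blocks at each level are disjoint and have at most two different lengths.

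Let $z=2\sqrt{\log\log T}$. Write $\psi_B^\top\epsilon=w_B+w_B'$, where $w_B$ is $\psi_B^\top\epsilon$ clipped to $[-z,z]$. Since $\Pi\psi_B=0$ unless $B$ is hit,

$$\|\Pi\epsilon\|^2\le3T\bar\epsilon_{(0,T]}^2+3\Big\|\Pi\sum_Bw_B\psi_B\Big\|^2+3\sum_{B\text{ hit}}(w_B')^2.$$

The first term has expectation 3.

For an interval $I$, at most two blocks per level have $\psi_B^\top1_I\ne0$. Each satisfies $|\psi_B^\top1_I|\le\sqrt{2/|B|}\min(|I|,|B|)$. Summing the resulting geometric series gives $\sum_B|\psi_B^\top1_I|\le C\sqrt{|I|}$. For any vector $f$, we have $\|\Pi f\|^2=\sum_I(f^\top1_I)^2/|I|$, where the sum is over the estimated segments. The second term is therefore at most $Cz^2(\hat K+1)$.

For the third term, apply Proposition 3 at each level to the events $\{|\psi_B^\top\epsilon|>z+x\}$, with $u=e^{-(z+x)^2/2}$. Since $u\{4+\log(1/u)\}\le4\sqrt u$,

$$E\sum_{B\text{ hit}}(w_B')^2\le C(\kappa+2)\log T\int_0^\infty2x\,e^{-(z+x)^2/4}\,dx\le C(\kappa+2)(\log T)e^{-z^2/4}=C(\kappa+2).$$

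Adding the three bounds proves the proposition. $\square$

## Appendix E Proof of Proposition 4

### E.1 The number of changepoints

For an interval $I$, put $S(I)=|I|^{1/2}\bar Y_I$. With probability at least $1-T^{-2}$, every interval has $|S(I)|\le\sqrt{8\log T}$. The complementary event contributes at most $1/T$ to $\kappa$, so we work on this event.

Merging three consecutive estimated segments $I_1,I_2,I_3$ saves at least $2\lambda$ in penalty, and raises the loss by at most $\frac12\sum_iS(I_i)^2$. By optimality, $\sum_iS(I_i)^2\ge4\lambda$.

Call three consecutive intervals *admissible* if the middle one is not strictly longer than both of the others. Any four consecutive segments contain an admissible triple. Hence there are at least $\lfloor(\hat K+1)/4\rfloor$ disjoint admissible triples of estimated segments.

We round these to a multiscale grid, a standard device for scan statistics (see, e.g., Jang and Walther, 2024). Fix a small $\eta\in(0,1/4)$. Let $w(I)$ be the largest power of two not exceeding $\max(1,\eta|I|)$. Obtain $I^*$ by moving both ends of $I$ inward to multiples of $w(I)$. Each removed piece has length at most $\eta|I|$, so $|S(I)|\le|S(I^*)|+2\sqrt{8\eta\log T}$. Every rounded triple of estimated segments therefore satisfies

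$$\Big\{\sum_{i=1}^3S(I_i^*)^2\Big\}^{1/2}\ge2\sqrt\lambda-10\sqrt{\eta\log T}. \tag{18}$$

Admissible triples have at most $C_\eta T\log^3T$ possible roundings. To see this, first choose the three grid sizes, in $O(\log^3T)$ ways. Each rounded length then has at most $2/\eta$ possible values. An admissible triple has a member from which the lengths are nondecreasing outward, and its rounded position has at most $T$ values. Moving outward, the grid sizes are nondecreasing, so the near end of each next rounded interval has only $O(1)$ possible positions.

For a fixed rounding, the sum in (18) has a $\chi_3^2$ distribution. Thus (18) has probability at most $T^{-(1-\gamma)+O(\sqrt\eta)+o(1)}$. Disjoint triples have distinct roundings, and so $\kappa\le T^{\gamma+O(\sqrt\eta)+o(1)}$. Since $\eta$ is arbitrary, the first claim follows.

### E.2 The largest statistic

Let $t$ be the location of the largest observation. It is uniformly distributed, and $Y_t=\{1+o_P(1)\}\sqrt{2\log T}$. Define

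$$R=\max_{m\ge1}\frac1m\sum_{0<|s-t|\le m}|Y_s|.$$

Given $t$ and a positive value of $Y_t$, the other observations are iid truncated normals with $E|Y_s|\le2$. The maximal inequality for sample means then shows that $R=O_P(1)$.

Let $I$ be the estimated segment containing $t$, and put $n=|I|$. Then $\bar Y_I\le Y_t/n+R$. Changing only the fitted value at $t$ adds at most two jumps, so optimality requires $(Y_t-\bar Y_I)^2/2\le2\lambda$. Hence $1-1/n\le\sqrt{1-\gamma}+o_P(1)$, and so $n=O_P(1)$. With probability tending to one, $I$ therefore has a neighboring segment on each side. The means of both neighbors are at most $(n+1)R=O_P(1)$ in absolute value.

Suppose that $n\ge2$. Then $Y_t-\bar Y_I\ge Y_t/2-R$, so the loss on $I$ diverges. Now fit $Y_t$ exactly, and give every other point of $I$ the fitted value of the neighbor on its side. This adds no jumps, and reduces the loss on $I$ to $O_P(1)$, which contradicts optimality.

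Thus $n=1$ and $t\in\mathcal M$ with probability tending to one. Finally, $h\le t\le T-h$ with probability tending to one, and

$$Z_t\ge\frac{Y_t-hR}{\sqrt{2h}}=\{1+o_P(1)\}\sqrt{(\log T)/h}.\qquad\square$$
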